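\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Nonlinear Blind Separation of Langevin Sources Through Causal Sensors with Arbitrarily Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider measurements $x(t)$ that depend on the whole history of some hidden sources. This paper determines which sources can be recovered blindly when they are stationary Langevin diffusions whose potentials have bounded second derivatives. The unknown sensor must be causal and causally invertible, and bounded input differences that decay uniformly must correspond to output differences of the same kind. It may be nonlinear, nonsmooth and time-varying, and its memory may fade arbitrarily slowly. A scalar source is determined by the measurements, up to sign and offset, if and only if its density is not uniformly log-concave. An indecomposable subsystem of any dimension whose density is not log-concave is determined up to a rigid motion, and it is separated by every demixer of the same kind that has independent outputs. The uniformly log-concave subsystems reveal only their total dimension. A borderline class of multidimensional log-concave subsystems is assumed to be absent. The proof builds a sensor-independent state by identifying two measurement histories when their futures can be causally coupled so as to converge uniformly.
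\end{abstract}

\section{Introduction}

A sensor seldom reports the present state of a system and nothing else. Rooms reverberate, electrodes act as filters, and amplifiers drift. Levin \cite{Levin16} asked whether the signals leaving a closed box can reveal how many independent subsystems it holds and how each one evolves. He treated this blind source separation (BSS) problem for measurements that are invertible functions of the present state, by extracting a description of the signal that is the same for all such functions. That construction is unavailable when the sensor has memory, because the measurements are then no longer coordinates on state space. Does any description survive an unknown sensor with memory, and is it enough for separation? One might expect that the sensor must forget faster than the sources do. For the systems studied here, no comparison of time scales is needed. The answer depends on the shape of each source's density.

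Consider a system whose state $s(t)\in\R^N$, $t\ge0$, obeys
\begin{equation}\label{sde}
ds=-\nabla V(s)\,dt+dW .
\end{equation}
Here $W$ is a standard Brownian motion, $V$ is $C^2$, and $\|\nabla^2V\|\le L$. We assume that $e^{-2V}$ is integrable and that $s(0)$ is independent of $W$ and has the stationary density $\rho\propto e^{-2V}$. Quadratic variation takes the place of the local velocity covariance used as a metric in \cite{Levin08}, and (\ref{sde}) says that this metric is Euclidean.

Split $\R^N$ orthogonally into minimal subspaces invariant under all the Hessians of $V$. After a rotation this gives $V(s)=\sum_aV_a(s_{(a)})$. The subsystems $s_{(a)}$ are independent, and each is \emph{indecomposable}: the Hessians of $V_a$ have no common invariant subspace except zero and the whole space.

Call subsystem $a$ \emph{stable} if $V_a$ is uniformly convex, meaning that for every $r>0$
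\begin{equation}\label{g}
g_a(r)=\inf_{z,\;|e|=1}e\cdot[\nabla V_a(z+re)-\nabla V_a(z)]>0 .
\end{equation}
Its density is then said to be uniformly log-concave. Call it \emph{persistent} if $V_a$ is not convex, or if for some $r>0$
\begin{equation}\label{flat}
\inf_z\,\sup_{|\delta|\le r}|\nabla V_a(z+\delta)-\nabla V_a(z)|=0 .
\end{equation}
No subsystem is both. \emph{Throughout, every subsystem is assumed to be stable or persistent.} This is automatic for scalar subsystems: if $V_a'$ is nondecreasing and $g_a(2r)=0$, then (\ref{flat}) holds. In higher dimensions it excludes only the convex potentials that satisfy neither (\ref{g}) nor (\ref{flat}). Write $s_*$ for the persistent subsystems taken together, $s_\circ$ for the stable ones, and $V_*$, $V_\circ$ for their potentials.

Next,   let $C_N$ be the space of continuous paths $[0,\infty)\to\R^N$, with locally uniform convergence. A set of pairs of paths $(s,s')$ \emph{merges} if all the pairs have the same two starting points and
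\[
\epsilon(t)=\sup_{(s,s')}|s(t)-s'(t)|
\]
is bounded and tends to zero as $t\to\infty$. The measurements are $x=F(s)$, where the sensor $F:C_N\to C_M$ is a Borel map. It is \emph{admissible} if:
\begin{enumerate}
\item[(S1)] for each $t$, two paths agree on $[0,t]$ if and only if their images do;
\item[(S2)] a set of pairs merges if and only if its image does.
\end{enumerate}
Condition (S1) says that $F$ and its inverse are causal. Condition (S2) is a form of fading memory (cf.\ \cite{BoydChua}) that prescribes no rate. Differentiability and time invariance are not required. Compositions of admissible maps are admissible, and Section III gives examples.

The first result lists everything that can be learned about the contents of the box.

\begin{theorem}\label{thm1}
Let $s$ and $\tilde s$ be systems of the above kind, with dimensions $N$ and $\tilde N$.

(a) Suppose that $F(s)$ and $\tilde F(\tilde s)$ have the same law, where $F$ and $\tilde F$ are admissible. Apply both explanations to the same record, so that $F(s)=\tilde F(\tilde s)$. Then $N=\tilde N$, and there is a fixed affine isometry $\Theta$ such that, almost surely,
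\[
\tilde s_*(t)=\Theta\, s_*(t)\quad\text{for all }t .
\]
Moreover, $\Theta$ matches the persistent subsystems of $s$ one-to-one with those of $\tilde s$.

(b) Conversely, suppose that $N=\tilde N$ and that an affine isometry carries the density of $s_*$ to that of $\tilde s_*$. Then for every admissible $F$ there is an admissible $\tilde F$ such that $F(s)$ and $\tilde F(\tilde s)$ have the same law.
\end{theorem}

In particular, \emph{a scalar source appears in every explanation of the data, up to sign and offset, if and only if its density is not uniformly log-concave.} Thus the uniformly log-concave densities take over the role that Gaussian densities have in linear BSS.

The second result shows that independence of the outputs is enough for separation. In it, $\Phi$ stands for the sensor followed by any Borel demixer that satisfies (S1) and (S2) on the sensor's range. The outputs need not be diffusions, Markov, or stationary.

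\begin{theorem}\label{thm2}
Let $\Phi$ be admissible, and suppose that the components of $y=\Phi(s)$ fall into groups $y_1,\dots,y_J$ that are independent as processes.

(a) Each persistent subsystem is assigned to exactly one group $j$, in the sense that $s_{(a)}(t)$ is almost surely a function of $y_j$ on $[0,t]$, for every $t$.

(b) If all subsystems are persistent, each $y_j$ is almost surely a causal function of the subsystems assigned to it.

In contrast, if there are two stable subsystems, some admissible map preserves the law of $s$ and makes one output subsystem statistically dependent on both of them.
\end{theorem}

These theorems should be compared with two groups of earlier results. The first concerns sensors without memory. There, independence at a single time does not determine the sources \cite{HP}, but temporal structure can. This has been exploited through velocity statistics \cite{Levin08,Levin16}, diffusion operators \cite{SC,SZW}, joint densities at several times \cite{HM,Halva,SO}, and changes of diffusion regime \cite{Wang}. All of these works take the mixing to be a smooth function of the present state.

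The second group allows memory of a restricted form. A linear filter followed by componentwise distortions is treated in \cite{Taleb,Babaie}. Nonlinear autoregressions are treated in \cite{IIA}, provided that an auxiliary variable modulates the innovations. The closest work is \cite{Caring}, where mixing and demixing are smooth maps of finite windows and the transition density satisfies a rank condition at a lag beyond the mixing window. The present results concern a more specific class of sources, in continuous time. In return, they need no window, decay rate, smoothness, or auxiliary variable, and they give a complete invariant.

The proof uses several established ideas. Grouping histories by their conditional futures comes from \cite{CY}, where the futures are required to have equal laws. Bicausal couplings are standard in causal transport \cite{Lassalle}. Convexity is known to be equivalent to pathwise nonexpansion of coupled diffusions at all times and from all starting points \cite{RS}, while contraction in the mean is possible without convexity \cite{Eberle}. Steering a coupled pair along unlikely paths is a technique from the study of shy couplings \cite{BBK}. The main new step is Lemma \ref{persist}. It shows that in a persistent subsystem not even one pair of distinct states can be brought together uniformly, however slowly and whatever bicausal coupling is used.

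Section II proves the theorems. Section III applies them to specific sensors and sources, and Section IV comments on their scope.

\section{Method}

The argument runs as follows. We define a relation between conditional laws of the future that admissible sensors preserve and that factorizes over independent groups. We then show that two source histories are related exactly when they end at the same value of $s_*$. Hence the measurements determine $s_*(t)$ up to a relabeling of its values. The short-time behavior of the diffusion forces this relabeling to be a rigid motion. Separation follows by applying the same fact to two independent recordings in which one output group has been exchanged.

Three facts about standard Borel spaces will be used \cite[Theorems 15.1, 14.7, 17.41]{Kechris}. A one-to-one Borel map has a Borel range and a Borel inverse. If a Borel map $f$ is constant on the level sets of a Borel map $g$, then $f$ is a Borel function of $g$; this follows from the separation theorem for analytic sets. Finally, any two nonatomic Borel probability measures are related by a Borel bijection.

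A \emph{history} is a path restricted to an interval $[0,t]$. For a history $p$, let $\mu_p$ be the law of the path that follows $p$ and then continues according to (\ref{sde}). A coupling $(y,y')$ of two path laws is \emph{bicausal} if, for every $t$, the conditional law of $y$ given both histories equals its conditional law given its own history, and likewise for $y'$. Write $\alpha\approx\beta$ if the laws $\alpha$ and $\beta$ have a bicausal coupling under which, almost surely,
\begin{equation}\label{merge}
|y(t)-y'(t)|\le\epsilon(t)\quad\text{for all }t,
\end{equation}
where $\epsilon$ is nonrandom, bounded, and tends to zero.

\begin{lemma}\label{inv}
(a) If $F$ is admissible, then $\mu_p\approx\mu_q$ if and only if their images satisfy $F\mu_p\approx F\mu_q$.

(b) $\alpha_1\otimes\alpha_2\approx\beta_1\otimes\beta_2$ if and only if $\alpha_1\approx\beta_1$ and $\alpha_2\approx\beta_2$.
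\end{lemma}

\begin{proof}
(a) By (S1), $F$ induces a one-to-one Borel map on the histories of each length. So $s$ and $F(s)$ generate the same filtration, and $F\times F$ gives a bijection between the two sets of bicausal couplings. A coupling satisfies (\ref{merge}) for some $\epsilon$ exactly when it is carried by a merging set. Now apply (S2).

(b) Given couplings of the factors, take their independent product. Conversely, let $(y,y')$ be a bicausal coupling of the products. The conditional law of $y_1$ given all four histories equals its conditional law given the history of $y$. By independence, this depends only on the history of $y_1$. The same holds for $y_1'$, so $(y_1,y_1')$ is bicausal, and it inherits (\ref{merge}). The second factor is treated in the same way.
\end{proof}

The next step is to compute this relation for the sources, beginning with a persistent one.

\begin{lemma}\label{persist}
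Two solutions of (\ref{sde}) for a persistent subsystem, started at distinct points, have no bicausal coupling that satisfies (\ref{merge}).
\end{lemma}

\begin{proof}
Suppose that $(s,s')$ is such a coupling. Write $V$ for the subsystem's potential and $d$ for its dimension. By bicausality, given the joint history, each path continues as a solution of (\ref{sde}) from its present position. Let $\mathcal R_t$ be the support of the law of $(s(t),s'(t))$, and put
\[
h_t(v)=\sup_{(\xi,\xi')\in\mathcal R_t}v\cdot(\xi-\xi'),\qquad
S=\sup_{t\ge t_1,\;|v|=1}h_t(v).
\]
Thus $S$ is the largest possible gap after time $t_1$. It is finite, and $S\to0$ as $t_1\to\infty$.

Let $m_\tau(\xi)$ be the mean at time $\tau$ of the solution started at $\xi$. It is jointly continuous, and, uniformly on bounded sets,
\begin{equation}\label{mean}
m_\tau(\xi)=\xi-\tau\nabla V(\xi)+O(\tau^{3/2}).
\end{equation}
Conditioning on the joint history gives
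\begin{equation}\label{cond}
h_{t+\tau}(v)\ge v\cdot[m_\tau(\xi)-m_\tau(\xi')]
\end{equation}
for $(\xi,\xi')\in\mathcal R_t$. Driving two solutions with the same noise and using Gronwall's inequality shows that
\[
|m_\tau(\xi)-m_\tau(\xi')|\ge(2-e^{L\tau})|\xi-\xi'| .
\]
Hence, if $\mathcal R_t$ contains a pair of distinct points, so does $\mathcal R_{t+\tau}$ whenever $e^{L\tau}<2$. It follows that $S>0$ for every $t_1$. In the rest of the proof, $t\ge t_1$.

\emph{Step 1: moving along a direction preserves the gap in that direction.} Let $(\xi,\xi')\in\mathcal R_t$, let $e$ be a unit vector, and let $r,\eta>0$. We claim that for some $\tau\in(0,\eta)$ there is $(\zeta,\zeta')\in\mathcal R_{t+\tau}$ with
\begin{equation}\label{move}
\begin{gathered}
|\zeta-\xi-re|\le\eta,\\
e\cdot(\zeta-\zeta')\ge e\cdot(\xi-\xi')-2\eta .
\end{gathered}
\end{equation}
With positive probability, $s(t)$ and $s'(t)$ lie within $\eta/8$ of $\xi$ and $\xi'$. Condition on a joint history for which this happens. Fix $b$ with $b^2>d(r+\eta)^2$. By Gronwall's inequality, the displacement of either path during a time $\tau$ differs from that of its driving noise by $O(\tau)$, unless the noise increment exceeds $b$ in norm during that time. The exception has probability at most $2d\,e^{-b^2/(2d\tau)}=o(e^{-r^2/(2\tau)})$. For small $\tau$, a Brownian increment satisfies
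\begin{align*}
\Pr\{|W(\tau)-re|\le\eta/2\}&\ge\tfrac12e^{-r^2/(2\tau)},\\
\Pr\{e\cdot W(\tau)>r+\eta/2\}&\le e^{-(r+\eta/2)^2/(2\tau)} .
\end{align*}
So, for small $\tau$, the event $|s(t+\tau)-\xi-re|\le\eta$ has larger conditional probability than the event $e\cdot(s'(t+\tau)-\xi')>r+\eta$. With positive probability the first occurs without the second, which gives (\ref{move}). The claim also holds with the roles of the two paths exchanged.

\emph{Step 2: the gap can be carried to any location.} Fix $z\in\R^d$ and a unit vector $e$. We claim that there is a vector $\delta$ with $|\delta|\le S$ and $e\cdot\delta\ge h_t(e)$ such that, for all $v$ and all $\tau>0$,
\begin{equation}\label{carry}
h_{t+\tau}(v)\ge v\cdot[m_\tau(z+\delta)-m_\tau(z)] .
\end{equation}
The idea is to travel far along $e$ and then return to $z$ in almost the opposite direction.

Choose $(\xi,\xi')\in\mathcal R_t$ with $e\cdot(\xi-\xi')\ge h_t(e)-\eta$. Apply Step 1 with a large $r$ to obtain $(\zeta,\zeta')$. Then $|\zeta'-\xi-re|\le S+\eta$. So, if $r$ was chosen large enough, the unit vector $\hat e=(\zeta'-z)/|\zeta'-z|$ satisfies $2S|\hat e-e|\le\eta$. Now apply Step 1 to the primed path, with direction $-\hat e$ and distance $|\zeta'-z|$. This gives $(\chi,\chi')\in\mathcal R_{t+\sigma}$, with $\sigma<2\eta$, such that
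\[
|\chi'-z|\le\eta,\qquad \hat e\cdot(\chi-\chi')\ge\hat e\cdot(\zeta-\zeta')-2\eta .
\]
Both gaps have norm at most $S$, so replacing $\hat e$ by $e$ costs at most $\eta$. Altogether, $e\cdot(\chi-\chi')\ge h_t(e)-6\eta$. Apply (\ref{cond}) to $(\chi,\chi')$ over the remaining time $\tau-\sigma$. Letting $\eta\to0$ along a sequence for which $\chi-\chi'$ converges proves (\ref{carry}).

\emph{Step 3: the drift at $z$ can be made to act for any length of time.} For a symmetric matrix $B$, put
\[
\omega=\sup_{|\delta|\le S}|\nabla V(z+\delta)-\nabla V(z)-B\delta| .
\]
Take $v\ne0$ and a small $\tau$, and apply Step 2 with $e$ in the direction of $(I-\tau B)v$. By (\ref{mean}) and (\ref{carry}),
\[
h_{t+\tau}(v)\ge h_t\big((I-\tau B)v\big)-|v|\big(\tau\omega+O(\tau^{3/2})\big),
\]
where the implied constant depends only on $V$, $z$ and $S$. Iterate $n$ times with $\tau=T/n$, and let $n\to\infty$. Since $h_t$ is continuous in $v$,
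\begin{equation}\label{flow}
h_{t+T}(v)\ge h_t(e^{-TB}v)-Te^{T\|B\|}\,\omega\,|v| .
\end{equation}

\emph{Step 4: contradiction.} Suppose first that (\ref{flat}) holds. Take $t_1$ so large that $S\le r$, and take $B=0$. The choice of $z$ makes $\omega$ arbitrarily small, so $h_{t+T}(v)\ge h_t(v)$ for all $T$. Since $S>0$, the right side is positive for some $t$ and $v$. This contradicts (\ref{merge}).

Suppose instead that $V$ is not convex. Then some Hessian $B_0$ has a unit eigenvector $e_0$ with a negative eigenvalue. Let $\mathcal M$ consist of all finite products of the matrices $\exp(-T\nabla^2V(z))$, with $T\ge0$ and $z\in\R^d$. The subspace
\[
\{\delta:\ e_0\cdot M\delta=0\ \text{ for all }M\in\mathcal M\}
\]
is invariant under these exponentials, and hence under all Hessians. It does not contain $e_0$, so by indecomposability it is zero. Thus each unit vector $\delta$ has $e_0\cdot M\delta\ne0$ for some $M\in\mathcal M$, and then $|e^{-TB_0}M\delta|>4$ for large $T$. By compactness of the sphere, there is a finite set $\mathcal M_0\subset\mathcal M$, independent of $t_1$, with
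\[
\max_{M\in\mathcal M_0}|M\delta|\ge4|\delta|\quad\text{for every }\delta .
\]
When $B=\nabla^2V(z)$ and $z$ is fixed, $\omega=o(S)$ as $S\to0$. Applying (\ref{flow}) to each factor of $M\in\mathcal M_0$ therefore gives
\[
h_{t+T_M}(v)\ge h_t(M^{\top}v)-o(S),
\]
uniformly over $t\ge t_1$ and unit vectors $v$, where $T_M$ is the total time in the product. Choose $t\ge t_1$ and a pair in $\mathcal R_t$ whose gap $\delta$ has $|\delta|\ge S/2$. Choose $M\in\mathcal M_0$ with $|M\delta|\ge2S$, and set $v=M\delta/|M\delta|$. Then $S\ge2S-o(S)$. This is impossible for large $t_1$, because $S$ is positive and tends to zero.
\end{proof}

Stable subsystems behave in the opposite way. The function in (\ref{g}) is superadditive, so when it is positive it is increasing and unbounded. It follows that $V_\circ$ is itself uniformly convex.

\begin{lemma}\label{stable}
Let $V$ and $\tilde V$ be uniformly convex on $\R^d$, with Hessians bounded by $L$. Let $R$ be orthogonal, and let $\psi$ be a Borel bijection of $\R^d$ carrying the stationary law of $V$ to that of $\tilde V$. Define $y=\Psi(s)$ by
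\begin{equation}\label{recolor}
\begin{split}
y(t)={}&\psi(s(0))-\int_0^t\nabla\tilde V(y)\,du\\
&+R\Big[s(t)-s(0)+\int_0^t\nabla V(s)\,du\Big].
\end{split}
\end{equation}
Then $\Psi$ is a bijection of $C_d$, and $\Psi$ and $\Psi^{-1}$ are admissible. It takes the stationary solution for $V$ to the stationary solution for $\tilde V$ driven by $RW$.
\end{lemma}

\begin{proof}
Equation (\ref{recolor}) has a unique continuous solution, which is a causal Borel function of $s$. The inverse has the same form, so (S1) holds. When $s$ solves (\ref{sde}), the bracket equals $W(t)$, which proves the last assertion.

Consider a merging set of pairs $(s,s')$ with bound $\epsilon$, and put $\zeta=(y-y')-R(s-s')$. Then $\zeta(0)$ is the same for all the pairs, and
\[
\dot\zeta=-[\nabla\tilde V(y)-\nabla\tilde V(y')]+R[\nabla V(s)-\nabla V(s')] .
\]
Since $|y-(y'+\zeta)|\le\epsilon$, wherever $\zeta\ne0$ we have
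\begin{equation}\label{iss}
\frac{d|\zeta|}{dt}\le-\tilde g(|\zeta|)+2L\epsilon(t),
\end{equation}
where $\tilde g$ is the function (\ref{g}) for $\tilde V$. Because $\tilde g$ is increasing and unbounded, $|\zeta|$ has a bound common to all the pairs. Given $r>0$, eventually $2L\epsilon<\tilde g(r)/2$. After that, $|\zeta|$ falls to $r$ within a common time and does not exceed it again. So the image merges. The same argument applies to $\Psi^{-1}$.
\end{proof}

We can now identify the relation. If $p$ and $q$ are source histories on $[0,t]$, then
\begin{equation}\label{state}
\mu_p\approx\mu_q\iff p_*(t)=q_*(t).
\end{equation}
Necessity follows from Lemmas \ref{inv}(b) and \ref{persist}. For sufficiency, drive both continuations with the same noise. This coupling is bicausal, since the two paths generate the same filtration. Their persistent parts coincide after time $t$. The gap between their stable parts obeys (\ref{iss}) for $V_\circ$, with $\epsilon=0$.

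For $x=F(s)$, let $K_t(x)$ be the conditional law of the measurement path given its history on $[0,t]$. It is determined by the law of the measurements, and it almost surely equals $F\mu_p$, where $p$ is the source history. By Lemma \ref{inv}(a) and (\ref{state}), there is a Borel set of records, of probability one, such that for any $x=F(s)$ and $x'=F(s')$ in this set
\begin{equation}\label{inner}
K_t(x)\approx K_t(x')\iff s_*(t)=s'_*(t).
\end{equation}
The left side makes no reference to the sensor. This is the sensor-independent description of the state.

Equation (\ref{inner}) leaves open a relabeling that could be discontinuous and could change with time. The next lemma removes this freedom. It is an instance of the principle that diffusion determines distance \cite{Varadhan,ABE}.

\begin{lemma}\label{rigid}
Let $X$ and $X'$ be stationary processes of the form (\ref{sde}), on one probability space. Suppose that, for each $t$, $X(t)$ and $X'(t)$ are almost surely Borel functions of one another. Then they have the same dimension, and $X'=\Theta X$ for a fixed affine isometry $\Theta$.
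\end{lemma}

\begin{proof}
Let $X$ have dimension $n$, potential $V$, density $\rho$, and transition operators $P_\tau$. By Girsanov's theorem, the kernel of $P_\tau$ with respect to $\rho$ is
\[
\kappa_\tau(\xi,\xi')=\frac{Z\,e^{V(\xi)+V(\xi')}}{(2\pi\tau)^{n/2}}\,
e^{-\frac{|\xi-\xi'|^2}{2\tau}}\;\mathbb E\,e^{-\int_0^\tau Q(\beta)\,du}.
\]
Here $Z=\int e^{-2V}$, $Q=(|\nabla V|^2-\operatorname{tr}\nabla^2V)/2$, and $\beta$ is a Brownian bridge from $\xi$ to $\xi'$. Since $Q$ is continuous and bounded below, the expectation tends to one as $\tau\to0$. Therefore
\begin{equation}\label{var}
-2\tau\log\kappa_\tau(\xi,\xi')\to|\xi-\xi'|^2 .
\end{equation}
The kernel is symmetric, so $P_\tau$ is a strongly continuous self-adjoint semigroup on $L^2(\rho)$. In particular, each $P_\tau$ is injective. The same holds for $X'$, whose objects will carry primes.

Write $X'(t)=\Theta_t(X(t))$. The operator $U_tf=f\circ\Theta_t$ is unitary from $L^2(\rho')$ onto $L^2(\rho)$. Computing two-time expectations of $X'$ in two ways gives $P'_\tau=U_t^*P_\tau U_{t+\tau}$. Multiplying this by its adjoint gives $P'_{2\tau}=U_t^*P_{2\tau}U_t$. Since $\tau$ is arbitrary,
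\[
U_t^*P_\tau U_t=P'_\tau=U_t^*P_\tau U_{t+\tau}.
\]
By injectivity, $U_{t+\tau}=U_t$. So $\Theta_t$ is almost everywhere a single map $\Theta$, and $\kappa'_\tau(\Theta\xi,\Theta\xi')=\kappa_\tau(\xi,\xi')$ almost everywhere.

Using (\ref{var}) along a sequence of times shows that $|\Theta\xi-\Theta\xi'|=|\xi-\xi'|$ for almost every pair. By Fubini's theorem, there are $n+1$ affinely independent points whose distances to each other, and to almost every point, are preserved. These distances force $\Theta$ to agree almost everywhere with an affine isometric embedding. It is onto, because it carries $\rho$ to a positive density. Continuity of the paths gives $X'(t)=\Theta X(t)$ for all $t$ at once.
\end{proof}

The last ingredient is that persistent subsystems cannot be rotated into each other.

\begin{lemma}\label{blocks}
An orthogonal projection $A$ that commutes with every Hessian of $V_*$ is the coordinate projection onto a collection of persistent subsystems.
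\end{lemma}

\begin{proof}
Write $A$ in blocks $A_{ab}$. For $a\ne b$,
\[
\nabla^2V_a(\xi)\,A_{ab}=A_{ab}\,\nabla^2V_b(\xi')\quad\text{for all }\xi,\xi' .
\]
The range of $A_{ab}$ is thus invariant under the Hessians of $V_a$. If it is nonzero, it is the whole space, and the identity shows that $\nabla^2V_a$ is constant. Integrability then makes $V_a$ a positive definite quadratic, which is stable. So $A_{ab}=0$. Each $A_{aa}$ is now a projection with invariant range, and hence equals $0$ or $I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
(a) Apply (\ref{inner}) to both explanations. On a set of probability one, $s_*(t)$ and $\tilde s_*(t)$ have the same level sets, so they are Borel functions of one another. Lemma \ref{rigid} provides $\Theta$. Since $\Theta$ carries one density to the other, its linear part conjugates the Hessians. By Lemma \ref{blocks}, it maps each persistent subsystem of either explanation onto a collection of subsystems of the other. By indecomposability, this collection has one member.

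It remains to compare dimensions, which is done as in \cite{DV}. By (S1), $s$ and $\tilde s$ generate the same filtration, namely that of $s(0)$ and $W$. Martingale representation gives $d\tilde W=H\,dW$, where $H$ is an $\tilde N\times N$ matrix with $HH^\top=I$. So $\tilde N\le N$, and by symmetry $\tilde N=N$.

(b) The stable parts have equal dimensions. Let $\Phi$ act on $s_*$ by the given isometry and on $s_\circ$ by the map of Lemma \ref{stable}. Then $\Phi(s)$ has the law of $\tilde s$, and $\tilde F=F\circ\Phi^{-1}$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
First take $J=2$. Let $K^j_t$ be the conditional law of $y_j$ given its own history. Independence gives $K_t=K_t^1\otimes K_t^2$ almost surely. By (\ref{inner}) and Lemma \ref{inv}(b), for any two records $y,y'$ in a set of probability one,
\begin{equation}\label{split}
s_*(t)=s_*'(t)\iff K^j_t(y_j)\approx K^j_t(y'_j),\ \ j=1,2 .
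\end{equation}

Let $\bar s$ be an independent copy of $s$, with output $\bar y$. Exchange the second groups to form $(y_1,\bar y_2)$ and $(\bar y_1,y_2)$. These are again independent copies of $y$. Applying $\Phi^{-1}$ to them gives independent copies $u$ and $\bar u$ of $s$. Put
\[
X=(s_*,\bar s_*),\qquad X'=(u_*,\bar u_*).
\]
Restrict attention to outcomes for which all four records lie in the set where (\ref{split}) holds. Two outcomes give the same $X(t)$ exactly when their conditional laws are related for each of $y_1,y_2,\bar y_1,\bar y_2$. The same four conditions characterize equality of $X'(t)$. So Lemma \ref{rigid} applies, and $X'=\Theta X$.

The exchange preserves the joint law and is its own inverse, so $\Theta^2$ is the identity. It also commutes with interchanging the two recordings. Hence, for some matrices $A,B$ and vector $c$,
\begin{equation}\label{swap}
u_*=As_*+B\bar s_*+c,\qquad \bar u_*=Bs_*+A\bar s_*+c .
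\end{equation}
Now $u_*(t)$ is a function of the histories of $y_1$ and $\bar y_2$. Fixing a typical $\bar y$ in (\ref{swap}) shows that $As_*(t)$ is a function of the history of $y_1$. Fixing a typical $y$ shows that $B\bar s_*(t)$ is a function of the history of $\bar y_2$. Likewise, then, $Bs_*(t)$ is a function of the history of $y_2$.

It follows that $Au_*=As_*$ and $Bu_*=B\bar s_*$. So (\ref{swap}) reads $u_*=(A+B)u_*+c$, which gives $A+B=I$ and $c=0$. An orthogonal involution is symmetric, so $A=A^\top$. Also $\Theta^2=I$ gives $AB+BA=0$, that is, $A^2=A$. Thus $A$ and $B$ are complementary orthogonal projections.

Because $As_*(t)$ and $Bs_*(t)$ are independent, $V_*(\xi)$ is a function of $A\xi$ plus a function of $B\xi$. Therefore $A$ commutes with its Hessians, and Lemma \ref{blocks} proves (a) for two groups.

For general $J$, apply this to each group and its complement. A subsystem cannot be assigned to the complement of every group, since by independence it would then be constant. For the same reason it cannot be assigned to two groups. This proves (a).

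For (b), let $v$ be the history on $[0,t]$ of the subsystems assigned to $j$, and let $w$ be the history of the others. Then $y_j(t)$ is a function of $(v,w)$. By (a), the pair $(y_j(t),v)$ is independent of $w$. So the conditional law of $y_j(t)$ given $v$ equals its conditional law given $(v,w)$, which is a point mass.

For the final assertion, leave $s_*$ unchanged and apply Lemma \ref{stable} to $s_\circ$, with both potentials equal to $V_\circ$ and $\psi$ the identity. Let $R$ rotate by $45^\circ$ a plane spanned by one coordinate of each of the two subsystems. The law of $s$ is preserved. Each rotated output coordinate has nonzero quadratic covariation with both subsystems, so it is independent of neither.
\end{proof}

\section{Examples}

This section illustrates the theorems with cases that can be checked by hand. Consider first a drifting nonlinear sensor with reverberation,
\begin{equation}\label{room}
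x(t)=f_t(s(t))+\int_0^tk(t-u)\,\phi(s(u))\,du .
\end{equation}
Assume that $f_t(\xi)$ is jointly continuous and satisfies
\[
|\xi-\xi'|\le|f_t(\xi)-f_t(\xi')|\le C|\xi-\xi'| ,
\]
that $\phi$ is 1-Lipschitz, and that $\gamma=\|k\|$ has $\int_0^\infty\gamma<1$. If $\Delta_s$ and $\Delta_x$ are the norms of the input and output differences, then
\[
\Delta_x\le C\Delta_s+\gamma*\Delta_s,\qquad
\Delta_s\le\Delta_x+\sum_{n\ge1}\gamma^{*n}*\Delta_x .
\]
Convolution with an integrable kernel preserves the class of bounded functions that tend to zero. So (\ref{room}) is admissible, even if $k$ decays only like $1/(u\log^2u)$.

Other admissible maps include all homeomorphisms of $\R^N$ that are uniformly continuous in both directions. So are the linear filters $s\mapsto s+k*s$ with integrable $k$ whose Laplace transform satisfies $\det(I+\hat k(z))\ne0$ for $\operatorname{Re}z\ge0$. By the Paley--Wiener theorem, such a filter has an inverse of the same form \cite[Ch.~2]{GLS}. Any finite cascade of these maps is admissible.

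Next, let a scalar source have the density of an equal mixture of unit Gaussians centered at $\pm b$, where $b\ge0$. Then
\[
2V''(\xi)=1-b^2\operatorname{sech}^2(b\xi).
\]
The source is stable for $b\le1$ and persistent for $b>1$. Thus it is determined by the measurements exactly when its density has two peaks. For $0<b\le1$, two such sources are non-Gaussian, yet (\ref{recolor}) mixes them without changing their joint law.

Heavy tails also make a scalar source persistent, because (\ref{g}) forces $V$ to grow at least quadratically. Student and logistic sources are therefore determined, even when several of them have identical laws. The logistic density is log-concave, so the word ``uniformly'' cannot be dropped from the criterion.

For a multidimensional example, take the ring potential $V(\xi)=(\sqrt{1+|\xi|^2}-2)^2$ on the plane. Its Hessian is bounded and equals $-2I$ at the origin. Elsewhere its radial and tangential eigenvalues differ, so the Hessians share no invariant line. It is therefore a single persistent subsystem. The convex potential $\sqrt{1+|\xi|^2}$ is indecomposable for the same reason, and it is persistent by (\ref{flat}). If a box holds several of these subsystems, Theorem \ref{thm1} shows that the measurements determine their number, their potentials and their trajectories, up to rigid motions.

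Finally, replacing $V(\xi)$ by $V(\lambda\xi)$ preserves persistence and speeds up the source by the factor $\lambda^2$. Hence a persistent source with an arbitrarily short correlation time is determined through (\ref{room}), however long the reverberation lasts. An Ornstein--Uhlenbeck source is stable, and so is not determined, however slowly it evolves.

\section{Conclusion}

This paper gives a complete invariant for Langevin systems made of stable and persistent subsystems, when they are observed through admissible sensors. The invariant consists of the total dimension and the persistent subsystems, each up to a rigid motion. For scalar sources, persistence is exactly the failure of uniform log-concavity. Any admissible overall map with independent outputs places each persistent subsystem in a single output.

The following remarks describe the scope of these results.
\begin{enumerate}
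\item Equation (\ref{inner}) plays the part that the sensor-independent weights play in \cite{Levin16}. Those weights come from velocities near a given measurement and are unchanged by smooth instantaneous sensors. Equation (\ref{inner}) uses the distant future of a given history and is unchanged by admissible sensors with memory. Theorem \ref{thm1} therefore provides blind deconvolution as well as separation: no unknown filter remains on a persistent source.

\item Some condition like (S2) is needed. Formula (\ref{recolor}) defines a causal map with a causal inverse for any two potentials with bounded Hessians. Without (S2), any two systems of equal dimension could produce the same measurements. However, (S2) is uniform over all inputs, and it excludes some familiar nonlinearities, such as $s\mapsto s^3$. In Theorem \ref{thm2} it is required only of the overall map.

\item The theorems concern exact identifiability from the law of noiseless measurements. They provide neither an algorithm nor a sample-size bound. The proof of Lemma \ref{persist} uses very unlikely trajectories. Moreover, persistent potentials such as $\xi^2/2+2\varepsilon^2\cos(\xi/\varepsilon)$ lie uniformly close to a stable one when $\varepsilon$ is small.

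\item Convex multidimensional potentials that satisfy neither (\ref{g}) nor (\ref{flat}) are not covered. Neither are nongradient drifts or subsystems whose local metric is curved. For the latter, \cite{RS} suggests that a weighted Ricci curvature should replace the Hessian of $V$, but that is not proved here.
\end{enumerate}

\end{document}
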